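# Pfaffian Formulas for the Ordered Eigenvalues of Some Complex Correlated Non-Central Wishart and Gamma-Wishart Matrices of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf W=\mathbf X^H\mathbf X$, where $\mathbf X$ is an $n\times m$ complex Gaussian matrix ($n\ge m\ge2$) with mean $\boldsymbol\Upsilon$ and independent rows of covariance $\boldsymbol\Sigma$. Dharmawansa and McKay found the extreme eigenvalue distributions of $\mathbf W$ for a rank-one mean and particular dimensions. We obtain the distribution of every ordered eigenvalue, for all $n\ge m$ and all $\boldsymbol\Sigma$, for the full-rank means satisfying $\boldsymbol\Upsilon^H\boldsymbol\Upsilon=\rho\mathbf I+\theta\boldsymbol\Sigma$. These include all means with orthogonal columns of equal length. The result is one Pfaffian of order $m$ or $m+1$, whose entries are single integrals of scalar hypergeometric functions. Degenerate parameter values are obtained as limits. A formula of the same form holds for gamma-Wishart matrices with real shape parameter when $\boldsymbol\Omega^{-1}=\rho\mathbf I+\theta\boldsymbol\Sigma$. If $\theta=0$ and the full-rank component is uniformly oriented, an arbitrary rank-one mean can be added at the cost of one series. This last result contains the non-central model of Dharmawansa and McKay.

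## 1. Introduction

The eigenvalues of a complex non-central Wishart matrix are the eigenmode gains of a multiple-antenna channel with Rician fading. The largest governs beamforming, the smallest governs linear receivers, and the others govern transmission over several eigenmodes [12]. The mean describes the line-of-sight path and the covariance describes antenna correlation. A randomly shadowed line of sight leads to the gamma-Wishart distribution [2].

Determinantal formulas are available in every dimension if the mean vanishes [4, 8] or the covariance is a multiple of the identity [12]. The gamma-Wishart formulas of [2, 14] also concern uncorrelated matrices. With both a mean and a non-trivial covariance, the classical expressions are series of invariant polynomials in two matrices [5].

The closest earlier work is that of Dharmawansa and McKay [7]. For a rank-one mean, they evaluated the cumulative distribution function (c.d.f.) of the minimum eigenvalue when $n=m$, when $m=2$, and when $(n,m)=(4,3)$. They evaluated that of the maximum eigenvalue when $m=2$. Their gamma-Wishart results cover $m=2$ with an integer shape parameter, and one case with $m=3$. They left general dimensions as an open problem. Their minimum eigenvalue formulas were later rewritten with Marcum functions [13], and the $2\times2$ rank-one case was revisited in [6].

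Here we treat all dimensions, all covariances and all ordered eigenvalues, for a class of means of *full* rank. The class contains the means with $\boldsymbol\Upsilon^H\boldsymbol\Upsilon=\rho\mathbf I$, which is the design target for line-of-sight antenna arrays [3]. On the gamma-Wishart side it contains uncorrelated shadowing with arbitrarily correlated scattering. Theorems 1 and 2 show that the $m\times m$ problem is a Pfaffian of $2\times2$ problems, each of which reduces to one integral. We know of no earlier formula of this kind for these ensembles. Theorem 3 adds a rank-one mean and has [7, Theorem 1] as a special case.

The derivation begins with a Schur polynomial expansion, a device used for central correlated matrices in [17]. Each term contains three determinants divided by a Vandermonde product, so the Cauchy–Binet formula does not sum the series. The new observation is that two of these determinants have the form required by a Pfaffian identity of Okada [15].

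## 2. Preliminaries and New Matrix Averages

### 2.1. Preliminaries

Throughout, $n\ge m\ge2$, $x>0$, and
$$a=n-m,\qquad q=\lfloor (m-1)^2/4\rfloor,\qquad \Delta(\mathbf z)=\prod_{i<j}(z_j-z_i).$$
We write $\operatorname{etr}=\exp\operatorname{tr}$, and $(c)_k$ for the rising factorial. The coefficient of $z^l$ in a power series $v$ is $v[l]$. A sum over $\mathbf l$ runs over strictly increasing tuples of non-negative integers. For a skew-symmetric $m\times m$ matrix $\mathbf K$ and a vector $\mathbf J$, put
$$\operatorname{Pf}[K_{ij};J_i]=\operatorname{Pf}\mathbf K\quad(m\text{ even}),\qquad \operatorname{Pf}[K_{ij};J_i]=\operatorname{Pf}\begin{pmatrix}\mathbf K&\mathbf J\\-\mathbf J^T&0\end{pmatrix}\quad(m\text{ odd}).$$

Let $\widehat{\mathbf X}$ be an $n\times m$ matrix with density proportional to $\operatorname{etr}(-\widehat{\mathbf X}\boldsymbol\Sigma^{-1}\widehat{\mathbf X}^H)$, where $\boldsymbol\Sigma>0$.

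**Definition 1 (Non-central Wishart matrix).** This is $\mathbf W=\mathbf X^H\mathbf X$ with $\mathbf X=\boldsymbol\Upsilon+\widehat{\mathbf X}$ and $\boldsymbol\Upsilon$ deterministic. We set $\mathbf M=\boldsymbol\Upsilon^H\boldsymbol\Upsilon$.

**Definition 2 (Gamma-Wishart matrix).** For real $\alpha>m-1$ and $\boldsymbol\Omega>0$, let $\Gamma_m(\alpha,\boldsymbol\Omega)$ be the law with density proportional to $(\det\mathbf Y)^{\alpha-m}\operatorname{etr}(-\boldsymbol\Omega\mathbf Y)$ on $\mathbf Y>0$. A gamma-Wishart matrix of shape $\alpha$ is $\mathbf W=\mathbf X^H\mathbf X$ with $\mathbf X=\overline{\mathbf X}+\widehat{\mathbf X}$, where $\overline{\mathbf X}$ is independent of $\widehat{\mathbf X}$ and $\overline{\mathbf X}^H\overline{\mathbf X}\sim\Gamma_m(\alpha,\boldsymbol\Omega)$. We set $\mathbf M=\boldsymbol\Omega^{-1}$.

For Hermitian $\mathbf Z<(\boldsymbol\Sigma+\mathbf M)^{-1}$, the two moment generating functions are
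$$E\operatorname{etr}(\mathbf{ZW})=\begin{cases}\det(\mathbf I-\boldsymbol\Sigma\mathbf Z)^{-n}\operatorname{etr}\big(\mathbf{MZ}(\mathbf I-\boldsymbol\Sigma\mathbf Z)^{-1}\big),\\[2pt] \det(\mathbf I-\boldsymbol\Sigma\mathbf Z)^{\alpha-n}\det\big(\mathbf I-(\boldsymbol\Sigma+\mathbf M)\mathbf Z\big)^{-\alpha}.\end{cases}\tag{1}$$
In displays of this form, the first line refers to the non-central ensemble and the second to the gamma-Wishart ensemble. Our standing assumption is
$$\mathbf M=\rho\mathbf I+\theta\boldsymbol\Sigma>0,\qquad \rho,\theta\in\mathbb R.\tag{2}$$
Only eigenvalues matter, so we may take $\boldsymbol\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\mathbf W$, let $N_x(\mathbf W)$ count those exceeding $x$, and put
$$\mathcal G(s)=E\,s^{N_x(\mathbf W)}.$$
Then $P(\lambda_k\le x)$ is the sum of the coefficients of $s^0,\dots,s^{k-1}$ in $\mathcal G$.

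**Definition 3 (Smaller matrices and scalar functions).** Let $\mathbf W(\sigma_1,\dots,\sigma_d;b,\gamma)$ be the $d\times d$ matrix of the same ensemble with covariance $\operatorname{diag}(\sigma_i)$, $b$ degrees of freedom, shape $\gamma$, and the same $\rho,\theta$ in (2). The shape is ignored in the non-central case. Set
$$\beta=\alpha-\lfloor(m-1)/2\rfloor,\qquad \mathbf W_{ij}=\mathbf W(\sigma_i,\sigma_j;a+2,\beta),\qquad w_b(\sigma)=\mathbf W(\sigma;b,\beta).$$
These exist because $\beta>\lfloor m/2\rfloor$. Let $g(y)=1$ for $y\le x$ and $g(y)=s$ for $y>x$. For $k\ge0$ define
$$u_k(y)=\frac{(y-x)^k}{k!}\,g(y),\qquad T_{k,b}(\sigma)=E\,u_k\big(w_b(\sigma)\big).$$
Finally, $T_{-1,b}(\sigma)$ is $s-1$ times the density of $w_b(\sigma)$ at $x$.

These functions are explicit. Write $w=w_b(\sigma)$ and $\nu=\rho+\theta\sigma$. For $k\ge-1$,
$$T_{k,b}=sP_{k,b}+(1-s)(-1)^kH_{k,b}.\tag{3}$$
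Here $P_{k,b}$ is the coefficient of $t^k$ in $e^{-xt}Ee^{tw}$, a polynomial determined by (1). The function $H_{k,b}$ is $E(x-w)_+^k/k!$ for $k\ge0$, and is the density of $w$ at $x$ for $k=-1$. Its Laplace transform in $x$ is $t^{-k-1}Ee^{-tw}$. Termwise inversion gives
$$H_{k,b}=\frac{x^{b+k}}{(b+k)!}\times\begin{cases}\sigma^{-b}e^{-(x+\nu)/\sigma}\,\Phi_3\!\left(k+1,b+k+1;\dfrac x\sigma,\dfrac{x\nu}{\sigma^2}\right),\\[8pt] \sigma^{\beta-b}(\sigma+\nu)^{-\beta}\,\Phi_2\!\left(b-\beta,\beta;b+k+1;-\dfrac x\sigma,-\dfrac x{\sigma+\nu}\right),\end{cases}\tag{4}$$
where
$$\Phi_3(p,c;X,Y)=\sum_{i,j\ge0}\frac{(p)_iX^iY^j}{(c)_{i+j}\,i!\,j!},\qquad \Phi_2(p,p';c;X,Y)=\sum_{i,j\ge0}\frac{(p)_i(p')_jX^iY^j}{(c)_{i+j}\,i!\,j!}.$$
For $k=0$ these are the known scalar c.d.f.s [13, 16].

We use two Pfaffian identities. Given distinct numbers $l_1,\dots,l_m$, let $V(A,B)$ be the $m\times m$ determinant whose $i$th row consists of the first $m$ terms of
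$$A_i,\ B_i,\ l_iA_i,\ l_iB_i,\ l_i^2A_i,\ l_i^2B_i,\ \dots$$

**Lemma 1.** For all numbers $A_i,B_i,C_i,D_i$,
$$\operatorname{Pf}\left[\frac{(A_iB_j-A_jB_i)(C_iD_j-C_jD_i)}{l_j-l_i};\,A_iC_i\right]=\frac{V(A,B)\,V(C,D)}{\Delta(\mathbf l)}.$$

For even $m$ this is Okada's identity [15] in homogeneous form; see also [9]. The odd case is deduced in Appendix A.

The second identity is the minor summation formula [10], the discrete form of de Bruijn's formula. For skew-symmetric $\kappa$,
$$\sum_{\mathbf l}\operatorname{Pf}[\kappa(l_i,l_j);\chi(l_i)]\det[r_j^{l_i}]=\operatorname{Pf}\Big[\sum_{l,l'}\kappa(l,l')r_i^lr_j^{l'};\ \sum_l\chi(l)r_i^l\Big],\tag{5}$$
provided that the series on the right converge absolutely.

### 2.2. New Matrix Averages

Put $\tau=1+\theta$. We compute first in the range
$$\theta>0,\qquad\rho=-\theta,\qquad\sigma_i=1+r_i,\qquad0<r_i<1/\tau,\tag{6}$$
and then continue analytically to
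$$\mathcal O_d=\{(\rho,\theta,\sigma_1,\dots,\sigma_d):\ \sigma_i>0,\ \rho+\theta\sigma_i>0\text{ for all }i\}.$$

**Lemma 2.** (i) The expectation of a measurable function of polynomial growth of $\mathbf W(\sigma_1,\dots,\sigma_d;b,\gamma)$ is real analytic on $\mathcal O_d$.

(ii) Let two functions be real analytic on $\mathcal O_d$ for each $x>0$, and homogeneous of the same degree in $(x,\rho,\sigma_1,\dots,\sigma_d)$. If they agree under (6) for all $x$, they agree everywhere.

*Proof.* See Appendix B.

For measurable $f$ of polynomial growth, define
$$\hat f(l)=\frac{(-1)^l\,l!}{(l+a)!}\int_0^\infty f(y)L_l^{(a)}(y)\,y^ae^{-y}\,dy,$$
where $L_l^{(a)}$ is the Laguerre polynomial. Its squared norm for this weight is $(l+a)!/l!$, so the sequence $\hat f$ is bounded by the Cauchy–Schwarz inequality. For $j\ge0$ put $\beta_j=\beta+\lfloor j/2\rfloor$, $p_j=a+1+j-\beta_j$, and
$$\omega_j(z)=\begin{cases}(1-z)^{-(a+1+j)}e^{\theta z/(1-z)},\\ (1-z)^{-p_j}(1-\tau z)^{-\beta_j},\end{cases}\qquad v_j(z)=z^j\omega_j(z).\tag{7}$$

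**Lemma 3.** Assume (6). Let $1\le d\le m$ and $\mathbf Y=\mathbf W(\sigma_1,\dots,\sigma_d;a+d,\beta_{d-1})$. For measurable $f$ of polynomial growth,
$$\Delta(\boldsymbol\sigma)\,E\det f(\mathbf Y)=\sum_{\mathbf l}\frac{\det\big[\widehat{y^{j-1}f}(l_i)\big]\,\det\big[(z^{j-1}\omega_{d-1})[l_i]\big]}{\Delta(\mathbf l)}\,\det[r_j^{l_i}].\tag{8}$$
The determinants have order $d$, and the series converges absolutely.

*Proof.* See Appendix C.

Since $\beta_0=\beta_1=\beta$ and $\beta_{m-1}=\alpha$, the cases $d=1,2,m$ describe $w_{a+1}(\sigma_i)$, $\mathbf W_{ij}$ and $\mathbf W$. The next lemma links (8) to Lemma 1. Set $\mathcal C=1$ in the non-central case. In the gamma-Wishart case set
$$\mathcal C=\prod_{k=1}^{\lfloor(m-1)/2\rfloor}\big[(1+\theta)(\alpha-k)\big]^k\ \prod_{k=1}^{\lfloor m/2\rfloor-1}(\alpha-n+k)^k.\tag{9}$$

**Lemma 4.** Let $\theta>0$. Identify each power series with its coefficient sequence, and evaluate sequences at $l_1,\dots,l_m$. Then
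$$V(\hat u_{m-1},\hat u_{m-2})=(-1)^{\lfloor m/2\rfloor}(-x)^q\det[\hat u_{j-1}(l_i)],\tag{10}$$
$$V(v_0,v_1)=\theta^q\,\mathcal C\,\det\big[(z^{j-1}\omega_{m-1})[l_i]\big].\tag{11}$$

*Proof.* See Appendix D.

The entries of our Pfaffian will be
$$K_{ij}=\frac{\sigma_j-\sigma_i}{(m-2)!\,(m-1)!}\,E\Big[\det(\mathbf W_{ij}-x\mathbf I_2)^{m-2}s^{N_x(\mathbf W_{ij})}\Big],\qquad J_i=T_{m-1,a+1}(\sigma_i).\tag{12}$$

**Lemma 5.** Assume (2), and abbreviate $T_k=T_{k,a+2}$. For $\sigma$ between $\sigma_i$ and $\sigma_j$, put
$$\sigma^\dagger=\frac{\rho(\sigma_i+\sigma_j-\sigma)+\theta\sigma_i\sigma_j}{\rho+\theta\sigma}.$$
Then
$$\begin{aligned}K_{ij}=\int_{\sigma_i}^{\sigma_j}\Big\{&T_{m-2}(\sigma)T_{m-2}(\sigma^\dagger)-T_{m-3}(\sigma)T_{m-1}(\sigma^\dagger)\\&+\frac{\rho(\sigma^\dagger-\sigma)}{\rho+\theta\sigma}\,T_{m-3}(\sigma)T_{m-2}(\sigma^\dagger)\Big\}\,d\sigma.\end{aligned}\tag{13}$$

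*Proof.* See Appendix E.

## 3. New Eigenvalue Distributions for Full-Rank Means

### 3.1. Correlated Non-Central Wishart Matrices

Our main result determines the c.d.f. of every ordered eigenvalue.

**Theorem 1.** Let $\mathbf W$ be non-central Wishart with $n\ge m\ge2$. Suppose that $\boldsymbol\Upsilon^H\boldsymbol\Upsilon=\rho\mathbf I+\theta\boldsymbol\Sigma>0$ with $\rho\ne0$, and that $\boldsymbol\Sigma$ has distinct eigenvalues $\sigma_1,\dots,\sigma_m$. Then
$$\mathcal G(s)=\frac{\prod_{k=1}^{m-1}k!}{(x\rho)^{q}\,\Delta(\boldsymbol\sigma)}\,\operatorname{Pf}[K_{ij};J_i],\tag{14}$$
where the entries are given by (12) and (13), using (3) and the first line of (4).

*Proof.* We prove, for both ensembles and on all of $\mathcal O_m$, that
$$(x\rho)^q\,\mathcal C\,\Delta(\boldsymbol\sigma)\,\mathcal G(s)=\Big(\prod_{k=1}^{m-1}k!\Big)\operatorname{Pf}[K_{ij};J_i].\tag{15}$$
In $(x,\rho,\boldsymbol\sigma)$, the entries $K_{ij}$ are homogeneous of degree $2m-3$ and the $J_i$ of degree $m-1$. Both sides of (15) therefore have degree $2q+m(m-1)/2$. By Lemma 2 we may assume (6).

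Apply Lemma 3 with $d=m$ and $f=g$. Column operations replace $y^kg$ by $k!\,u_k$, so
$$\Delta(\boldsymbol\sigma)\mathcal G(s)=\Big(\prod_{k=1}^{m-1}k!\Big)\sum_{\mathbf l}S(\mathbf l)\det[r_j^{l_i}],\tag{16}$$
where
$$S(\mathbf l)=\frac{\det[\hat u_{j-1}(l_i)]\,\det\big[(z^{j-1}\omega_{m-1})[l_i]\big]}{\Delta(\mathbf l)}.$$
Define $\chi(l)=\hat u_{m-1}(l)v_0[l]$ and $\kappa(l,l)=0$. For $l\ne l'$ define
$$\kappa(l,l')=\frac{\big(\hat u_{m-2}(l)\hat u_{m-1}(l')-\hat u_{m-2}(l')\hat u_{m-1}(l)\big)\big(v_0[l]v_1[l']-v_0[l']v_1[l]\big)}{l'-l}.$$
Since $-x\theta=x\rho$, Lemmas 4 and 1 give
$$\begin{aligned}(x\rho)^q\,\mathcal C\,S(\mathbf l)&=(-1)^{\lfloor m/2\rfloor}\frac{V(\hat u_{m-1},\hat u_{m-2})\,V(v_0,v_1)}{\Delta(\mathbf l)}\\&=(-1)^{\lfloor m/2\rfloor}\operatorname{Pf}[-\kappa(l_i,l_j);\chi(l_i)]=\operatorname{Pf}[\kappa(l_i,l_j);\chi(l_i)].\end{aligned}$$
The sequences $\hat u_k$ are bounded, and $v_0,v_1$ are analytic in $|z|<1/\tau$. We may therefore multiply (16) by $(x\rho)^q\mathcal C$ and sum it by (5).

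It remains to identify the entries. Use Lemma 3 with $d=2$ and $f=(y-x)^{m-2}g$. Because $v_0=\omega_1-z\omega_1$ and $v_1=z\omega_1$, column operations give
$$K_{ij}=\sum_{l<l'}\kappa(l,l')\big(r_i^lr_j^{l'}-r_i^{l'}r_j^l\big)=\sum_{l,l'}\kappa(l,l')r_i^lr_j^{l'}.$$
Lemma 3 with $d=1$ and $f=u_{m-1}$ gives $J_i=\sum_l\chi(l)r_i^l$. This proves (15). Taking $\mathcal C=1$ gives (14). ∎

The two extreme eigenvalues are read off as follows.

**Corollary 1.** Under the assumptions of Theorem 1:

- $P(\lambda_{\max}\le x)$ is the right side of (14) with each $T_{k,b}$ replaced by $(-1)^kH_{k,b}$.
- $P(\lambda_{\min}>x)$ is the right side of (14) with each $T_{k,b}$ replaced by $P_{k,b}-(-1)^kH_{k,b}$.

*Proof.* By (13), each term of the Pfaffian contains exactly $m$ factors $T_{k,b}$. Use (3) and take the coefficients of $s^0$ and $s^m$. ∎

**Remark 1.** The polynomial $\mathcal G$ is continuous in $(\boldsymbol\Upsilon,\boldsymbol\Sigma)$. Repeated $\sigma_i$, the value $\rho=0$, and singular $\rho\mathbf I+\theta\boldsymbol\Sigma\ge0$ are therefore covered by limits of (14). Away from these cases, (14) requires $m(m-1)/2$ integrals over finite intervals and one Pfaffian. When $\rho$ is small or the $\sigma_i$ are close, the Pfaffian involves cancellation and needs extra working precision.

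**Remark 2.** For $\boldsymbol\Upsilon^H\boldsymbol\Upsilon=\rho\mathbf I$ we have $\sigma^\dagger=\sigma_i+\sigma_j-\sigma$, and the fraction in (13) is $\sigma^\dagger-\sigma$. The normalization can be checked by hand in this case when $m=3$ and $s=1$. With $c=\rho-x$ and $b=n-1$, Gaussian moments give
$$2K_{ij}=(\sigma_j-\sigma_i)\big[c^2+(bc-\rho)(\sigma_i+\sigma_j)+b(b-1)\sigma_i\sigma_j\big],$$
$$2J_i=c^2+2\big((b-1)c+\rho\big)\sigma_i+b(b-1)\sigma_i^2.$$
Hence $K_{12}J_3-K_{13}J_2+K_{23}J_1=x\rho\Delta(\boldsymbol\sigma)/2$, and (14) returns $\mathcal G(1)=1$.

### 3.2. Correlated Gamma-Wishart Matrices

In the next result the shape parameter need not be an integer.

**Theorem 2.** Let $\mathbf W$ be gamma-Wishart with $n\ge m\ge2$ and real $\alpha>m-1$. Suppose that $\boldsymbol\Omega^{-1}=\rho\mathbf I+\theta\bo ldsymbol\Sigma$, that $\boldsymbol\Sigma$ has distinct eigenvalues, and that $\rho\,\mathcal C\ne0$, with $\mathcal C$ as in (9). Then
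$$\mathcal G(s)=\frac{\prod_{k=1}^{m-1}k!}{(x\rho)^{q}\,\mathcal C\,\Delta(\boldsymbol\sigma)}\,\operatorname{Pf}[K_{ij};J_i],\tag{17}$$
where the entries are given by (12) and (13), using (3) and the second line of (4).

*Proof.* This is (15) for the gamma-Wishart ensemble, combined with Lemma 5. ∎

Corollary 1 holds with (17) in place of (14). The constant $\mathcal C$ can vanish only if $\theta=-1$ or $n-\alpha\in\{1,\dots,\lfloor m/2\rfloor-1\}$. These values, $\rho=0$ and repeated $\sigma_i$ are again covered by continuity.

**Remark 3.** Let $\alpha<n$ be an integer. By (1), $\mathbf W$ is then a sum of independent central Wishart matrices with $n-\alpha$ and $\alpha$ degrees of freedom. Their covariances are $\boldsymbol\Sigma$ and $\rho\mathbf I+(1+\theta)\boldsymbol\Sigma$. Such sums are known to be determinantal when one covariance is a multiple of the identity [1]. Theorem 2 does not require this.

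## 4. New Eigenvalue Distributions with an Additional Rank-One Mean

We now combine the full-rank component with the rank-one mean of [7]. Let
$$\mathbf X=\boldsymbol\Upsilon_0+\overline{\mathbf X}+\widehat{\mathbf X},\qquad \boldsymbol\Upsilon_0^H\boldsymbol\Upsilon_0=\mathbf h\mathbf h^H\ne\mathbf 0,\tag{18}$$
with $\boldsymbol\Upsilon_0$ deterministic. Assume that $\overline{\mathbf X}$ is independent of $\widehat{\mathbf X}$ and that its law is invariant under left multiplication by unitary matrices. Assume also that either $\overline{\mathbf X}^H\overline{\mathbf X}=\rho\mathbf I$ with $\rho\ge0$, or $\overline{\mathbf X}^H\overline{\mathbf X}\sim\Gamma_m(\alpha,\rho^{-1}\mathbf I)$ with $\rho>0$.

Let $\mathcal F(\boldsymbol\Sigma)$ be the generating function $\mathcal G(s)$ when $\boldsymbol\Upsilon_0$ is removed. For $\rho>0$ it is (14) or (17) with $\theta=0$, or a limit of these. For $\rho=0$, the central eigenvalue density [4, Lemma 6] and Andréief's identity give the classical expression
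$$\mathcal F(\boldsymbol\Sigma)=\frac{1}{\Delta(\boldsymbol\sigma)}\det\Big[\sigma_i^{j-1}\int_0^\infty g(\sigma_iy)\frac{y^{a+j-1}e^{-y}}{(a+j-1)!}\,dy\Big].$$
The passage from $\mathcal F$ to (18) uses the classical Poisson mixture representation of a rank-one non-centrality.

**Theorem 3.** Let $\mathbf X$ be as in (18), with any $n\ge m\ge2$ and any $\boldsymbol\Sigma>0$. Put $\eta=\mathbf h^H\boldsymbol\Sigma^{-1}\mathbf h$. Then
$$E\,s^{N_x(\mathbf X^H\mathbf X)}=e^{-\eta}\sum_{k=0}^\infty\frac{\eta^k}{k!}\,\pi_k(s),\tag{19}$$
where
$$\pi_k(s)=\frac1{(n)_k}\frac{d^k}{dt^k}\left[(1-t)^{-n}\,\mathcal F\Big(\boldsymbol\Sigma+\frac{t}{1-t}\frac{\mathbf h\mathbf h^H}{\eta}\Big)\right]_{t=0}.$$
Each $\pi_k$ is a probability generating function. Truncating (19) after $k=L$ changes the c.d.f. of any ordered eigenvalue by at most $\eta^{L+1}/(L+1)!$, uniformly in $x$.

*Proof.* Put $\phi(\mathbf Z)=E\,s^{N_x((\mathbf Z+\overline{\mathbf X})^H(\mathbf Z+\overline{\mathbf X}))}$. This function is bounded and left unitarily invariant. Write $\boldsymbol\Upsilon_0=\mathbf e\mathbf h^H$ with $\|\mathbf e\|=1$. The density of $\boldsymbol\Upsilon_0+\widehat{\mathbf X}$ relative to that of $\widehat{\mathbf X}$ is
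$$\exp\big(-\eta+2\operatorname{Re}\mathbf e^H\mathbf Z\boldsymbol\Sigma^{-1}\mathbf h\big).$$
By invariance we may average $\mathbf e$ over the unit sphere, on which $E|e_1|^{2k}=k!/(n)_k$. With $\xi=\|\widehat{\mathbf X}\boldsymbol\Sigma^{-1}\mathbf h\|^2/\eta$, this yields
$$E\,\phi(\boldsymbol\Upsilon_0+\widehat{\mathbf X})=e^{-\eta}\sum_{k\ge0}\frac{\eta^k}{k!\,(n)_k}E\big[\xi^k\phi(\widehat{\mathbf X})\big].$$
The variable $\xi$ is gamma distributed with $E\xi^k=(n)_k$. This justifies the interchange of sum and expectation. It also shows that $E[\xi^k\phi(\widehat{\mathbf X})]/(n)_k$ is a probability generating function.

For $|t|<1$, the factor $e^{t\xi}$ changes the precision matrix of $\widehat{\mathbf X}$ to $\boldsymbol\Sigma^{-1}-t\boldsymbol\Sigma^{-1}\mathbf h\mathbf h^H\boldsymbol\Sigma^{-1}/\eta$. By the Sherman–Morrison formula, $E[e^{t\xi}\phi(\widehat{\mathbf X})]$ is the bracket in the definition of $\pi_k$. Differentiation proves (19). The truncation error is at most the Poisson tail, which is at most $\eta^{L+1}/(L+1)!$. ∎

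**Remark 4.** At $\rho=0$, (18) is the non-central model of [7]. For $n=m$, the coefficient of $s^m$ in $\mathcal F(\boldsymbol\Sigma)$ is then $\operatorname{etr}(-x\boldsymbol\Sigma^{-1})$. With $\mu=\mathbf h^H\boldsymbol\Sigma^{-2}\mathbf h$, (19) becomes
$$P(\lambda_{\min}>x)=e^{-\eta}\operatorname{etr}(-x\boldsymbol\Sigma^{-1})\,\Phi_3(m,m;\eta,x\mu),$$
which is [7, Theorem 1].

## 5. Conclusions

Under the linear relation (2), one Pfaffian gives the distributions of all ordered eigenvalues of correlated non-central Wishart and gamma-Wishart matrices, for every $n\ge m$. For $\theta=0$ and a uniformly oriented full-rank component, an arbitrary rank-one mean can be added.

The relation (2) is used in an essential way, and we give no formula for a general pair $(\boldsymbol\Sigma,\mathbf M)$. In particular, the low-dimensional gamma-Wishart results of [7] allow matrices $\boldsymbol\Omega$ that Theorem 2 does not cover. We report no numerical experiments.

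## Appendix A. Proof of Lemma 1 for odd $m$

Let $m=2h+1$. Apply the even case with an extra index for which $A=C=0$, $B=D=1$ and $l=L$. The new entries are $A_iC_i/(L-l_i)$. As $L\to\infty$, $L$ times the Pfaffian therefore tends to the bordered Pfaffian.

The last row of each determinant on the right is $(0,1,0,L,\dots,0,L^h)$. Each determinant is thus $L^h$ times its version of order $m$, plus lower powers of $L$. The Vandermonde product is asymptotic to $L^{2h+1}\Delta(\mathbf l)$. Multiplying by $L$ and passing to the limit proves the claim. ∎

## Appendix B. Proof of Lemma 2

(i) In the non-central case, take $\boldsymbol\Upsilon$ to be $\mathbf M^{1/2}$ padded with zero rows. The law of $\mathbf X$ belongs to an exponential family with natural parameters $\boldsymbol\Sigma^{-1}$ and $\boldsymbol\Upsilon\boldsymbol\Sigma^{-1}$.

In the gamma-Wishart case, take $\overline{\mathbf X}$ to be the padded square root of the gamma matrix. The joint law of that matrix and $\widehat{\mathbf X}$ belongs to an exponential family with natural parameters $\mathbf M^{-1}$ and $\boldsymbol\Sigma^{-1}$.

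In both cases the natural parameters are analytic on $\mathcal O_d$. Expectations of functions of polynomial growth are analytic in these parameters by dominated convergence.

(ii) For fixed $\boldsymbol\sigma$, the admissible pairs $(\rho,\theta)$ form a convex set containing $(1,0)$. Hence the open set $\mathcal O_d$ is connected. By homogeneity, the two functions agree wherever $\theta>0$, $c=-\rho/\theta>0$ and $c<\sigma_i<c(1+1/\tau)$. This is a non-empty open subset of $\mathcal O_d$, so the identity theorem applies. ∎

## Appendix C. Proof of Lemma 3

Let $\mathbf R=\operatorname{diag}(r_i)$. Under (6) we have $\boldsymbol\Sigma=\mathbf I+\mathbf R$ and $\mathbf M=\theta\mathbf R$. We can therefore take
$$\mathbf Y=\mathbf X^H\mathbf X,\qquad \mathbf X=\mathbf G+\mathbf X_1\mathbf R^{1/2}.\tag{20}$$
Here $\mathbf G$ is standard complex Gaussian. The matrix $\mathbf X_1$ is independent of $\mathbf G$ and is constructed as in Definition 1 or 2, with $\boldsymbol\Sigma=\mathbf I$ and $\mathbf M=\theta\mathbf I$. By (1), $\mathbf Y_1=\mathbf X_1^H\mathbf X_1$ is unitarily invariant and
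$$E\operatorname{etr}(\mathbf R\mathbf Y_1)=\prod_i\omega_{d-1}(r_i)<\infty.\tag{21}$$

Given $\mathbf X_1$, the matrix $\mathbf Y$ is uncorrelated non-central Wishart. Let $z_1,\dots,z_d$ be the eigenvalues of $\mathbf R\mathbf Y_1$, which are almost surely distinct. The unordered eigenvalues of $\mathbf Y$ have the conditional density [11, 12]
$$\frac1{d!}\frac{\Delta(\mathbf y)}{\Delta(\mathbf z)}\det[\varphi_{z_i}(y_j)],\qquad \varphi_z(y)=y^ae^{-y-z}\sum_{k\ge0}\frac{(zy)^k}{k!\,(k+a)!}.$$
The Laguerre generating function gives
$$\varphi_z(y)=y^ae^{-y}\sum_{l\ge0}\frac{(-z)^l}{(l+a)!}L_l^{(a)}(y),$$
and the sum converges in $L^2(y^ae^{-y}dy)$. Hence
$$\int_0^\infty f(y)\varphi_z(y)\,dy=\sum_{l\ge0}\hat f(l)\frac{z^l}{l!}.\tag{22}$$
For a matrix with eigenvalues $z_j$, let $\mathsf s_{\mathbf l}=\det[z_j^{l_i}]/\Delta(\mathbf z)$ denote the Schur polynomial. The Andréief and Cauchy–Binet identities give
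$$E[\det f(\mathbf Y)\mid\mathbf X_1]=\sum_{\mathbf l}\det\big[\widehat{y^{j-1}f}(l_i)\big]\frac{\mathsf s_{\mathbf l}(\mathbf R\mathbf Y_1)}{\prod_il_i!}.\tag{23}$$

We use two standard facts [11]:
$$\operatorname{etr}\mathbf Z=\sum_{\mathbf l}\frac{\Delta(\mathbf l)}{\prod_il_i!}\mathsf s_{\mathbf l}(\mathbf Z),\qquad \int_{U(d)}\mathsf s_{\mathbf l}(\mathbf R\mathbf U\mathbf Z\mathbf U^H)\,d\mathbf U=\frac{\mathsf s_{\mathbf l}(\mathbf R)\,\mathsf s_{\mathbf l}(\mathbf Z)}{\mathsf s_{\mathbf l}(\mathbf I)}.$$
By the second, $E\,\mathsf s_{\mathbf l}(\mathbf R\mathbf Y_1)$ is a constant multiple of $\mathsf s_{\mathbf l}(\mathbf R)$. By Cauchy–Binet, the right side of (21) equals
$$\sum_{\mathbf l}\det\big[(z^{j-1}\omega_{d-1})[l_i]\big]\,\mathsf s_{\mathbf l}(\mathbf R).$$
Expand the left side of (21) by the first fact and compare coefficients. This gives
$$\frac{E\,\mathsf s_{\mathbf l}(\mathbf R\mathbf Y_1)}{\prod_il_i!}=\frac{\det[(z^{j-1}\omega_{d-1})[l_i]]}{\Delta(\mathbf l)}\,\mathsf s_{\mathbf l}(\mathbf R).$$

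The determinants in (23) are bounded, $\Delta(\mathbf l)\ge1$, and $\mathsf s_{\mathbf l}(\mathbf R\mathbf Y_1)\ge0$. The series (23) is therefore dominated by a constant multiple of $\operatorname{etr}(\mathbf R\mathbf Y_1)$, and we may take expectations term by term. Since $\Delta(\mathbf r)=\Delta(\boldsymbol\sigma)$, this proves (8). ∎

## Appendix D. Proof of Lemma 4

*Proof of (10).* The operator $\mathcal Df=-yf''-(a+1-y)f'$ is symmetric for the weight $y^ae^{-y}$ and satisfies $\mathcal DL_l^{(a)}=lL_l^{(a)}$. For $k\ge2$, both $u_k$ and $u_k'$ are continuous at $x$, so integration by parts produces no boundary terms. Using $u_k'=u_{k-1}$ and $(y-x)u_{k-1}=ku_k$, we obtain
$$l\,\hat u_k(l)=-x\,\hat u_{k-2}(l)+(x-a-k)\,\hat u_{k-1}(l)+k\,\hat u_k(l),\qquad k\ge2.$$
Number the columns of $V(\hat u_{m-1},\hat u_{m-2})$ by $j=0,\dots,m-1$. By induction, column $j$ is $(-x)^{\lfloor j/2\rfloor}\hat u_{m-1-j}$ plus a combination of the $\hat u_k$ with $m-1-j<k\le m-1$. This induction uses the recurrence only for $k\ge2$.

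We have $\sum_{j<m}\lfloor j/2\rfloor=q$, and reversing the columns gives the sign $(-1)^{\lfloor m/2\rfloor}$. This proves (10).

*Proof of (11).* Let $\mathcal V_j$ be the space of products of $\omega_j$ with a polynomial of degree at most $j$. Each ratio $\omega_j/\omega_{j+1}$ is $1-z$ or $1-\tau z$. Hence $\mathcal V_j\subset\mathcal V_{j+1}$. Moreover, $v_0,\dots,v_j$ is a basis of $\mathcal V_j$, related to $\omega_j,z\omega_j,\dots,z^j\omega_j$ by a triangular matrix with unit diagonal.

We claim that
$$zv_j'\in\theta\delta_j\,v_{j+2}+\mathcal V_{j+1}.\tag{24}$$
Here $\delta_j=1$ in the non-central case. In the gamma-Wishart case, $\delta_j=\tau\beta_j$ for even $j$ and $\delta_j=-p_j$ for odd $j$.

In the non-central case, differentiation gives
$$zv_j'=jv_j+(a+1+j+\theta)v_{j+1}+\theta v_{j+2},$$
which is (24). In the gamma-Wishart case, $zv_j'=z^j\omega_{j+2}\,Q(z)$ with
$$Q(z)=j(1-z)(1-\tau z)+p_jz(1-\tau z)+\beta_j\tau z(1-z).$$
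Inside $\mathcal V_{j+2}$, the subspace $\mathcal V_{j+1}$ consists of the elements whose polynomial factor vanishes at the zero $z_0$ of $\omega_{j+1}/\omega_{j+2}$. This zero is $1/\tau$ for even $j$ and $1$ for odd $j$. In either case $Q(z_0)/z_0^2=\theta\delta_j$, which proves (24).

Multiplying a coefficient sequence by $l$ amounts to applying $z\,d/dz$. By (24), for $j\ge2$, column $j$ of $V(v_0,v_1)$ is $(\theta\delta_{j-2})(\theta\delta_{j-4})\cdots v_j$ modulo $\mathcal V_{j-1}$. Therefore
$$V(v_0,v_1)=\theta^q\prod_{j=0}^{m-3}\delta_j^{\lfloor(m-1-j)/2\rfloor}\ \det\big[(z^{j-1}\omega_{m-1})[l_i]\big].$$
In the gamma-Wishart case, put $k=\lfloor(m-1-j)/2\rfloor$. Then $\delta_j=\tau(\alpha-k)$ for even $j$, and $\delta_j=\alpha-n+k$ for odd $j$. The product is thus (9). ∎

## Appendix E. Proof of Lemma 5

The map $\sigma\mapsto\sigma^\dagger$ is a Möbius involution exchanging $\sigma_i$ and $\sigma_j$. By (2), it has no pole between them, so it preserves that interval. After substituting $\sigma=\sigma_i+t(\sigma_j-\sigma_i)$, formulas (3) and (4) show that the right side of (13) is analytic on $\mathcal O_2$. Both sides are homogeneous of degree $2m-3$. By Lemma 2 we may assume (6).

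Write $\sigma=1+r$. Then $\sigma^\dagger=1+r^\dagger$ with $r^\dagger=r_ir_j/r$. For $l\ne l'$,
$$\frac{r_i^lr_j^{l'}-r_i^{l'}r_j^l}{l'-l}=\int_{r_i}^{r_j}r^l(r^\dagger)^{l'}\frac{dr}r,$$
and this quantity is symmetric in $l,l'$. Insert it into (8) with $d=2$ and $f=(y-x)^{m-2}g$. The series converge uniformly on the interval, and summing them gives
$$K_{ij}=\int_{r_i}^{r_j}\big\{\mathcal B_{m-1}(r)\mathcal A_{m-2}(r^\dagger)-\mathcal B_{m-2}(r)\mathcal A_{m-1}(r^\dagger)\big\}\frac{dr}r,\tag{25}$$
where
$$\mathcal A_k(r)=\sum_l\hat u_k(l)\,\omega_1[l]\,r^l,\qquad \mathcal B_k(r)=\sum_l\hat u_k(l)\,(z\omega_1)[l]\,r^l.$$

Let $\zeta\ge0$ have moment generating function $\omega_1$; such a variable exists by (1). By (22),
$$\mathcal A_k(r)=E\int u_k\,\varphi_{r\zeta}\,dy,\qquad \mathcal B_k(r)=r\,E\int u_k\,\partial_z\varphi_z\big|_{z=r\zeta}\,dy.$$
Let $\varphi_z^+$ be $\varphi_z$ with $a$ replaced by $a+1$. It vanishes at $y=0$ and has Laplace transform $(1+t)^{-a-2}e^{-zt/(1+t)}$. Comparing transforms gives
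$$\varphi_z=\varphi_z^++\partial_y\varphi_z^+,\qquad \partial_z\varphi_z=-\partial_y\varphi_z^+.$$
The decomposition (20), with one column and $a+2$ rows, shows that $E\varphi^+_{r\zeta}$ is the density of $w_{a+2}(1+r)$. Integration by parts now yields, for $k\ge0$,
$$\mathcal A_k(r)=T_k(\sigma)-T_{k-1}(\sigma),\qquad \mathcal B_k(r)=r\,T_{k-1}(\sigma).$$
When $k=0$, the jump of $u_0$ at $x$ produces $T_{-1}$.

Substitute these expressions into (25). We obtain the first two terms of (13), plus
$$\int_{r_i}^{r_j}\big\{T_{m-3}(\sigma)T_{m-2}(\sigma^\dagger)-T_{m-2}(\sigma)T_{m-3}(\sigma^\dagger)\big\}\,dr.$$
The substitution $r\mapsto r^\dagger$ in the second term turns this into
$$\int_{r_i}^{r_j}\Big(1-\frac{r^\dagger}r\Big)T_{m-3}(\sigma)T_{m-2}(\sigma^\dagger)\,dr.$$
Under (6), $1-r^\dagger/r=\rho(\sigma^\dagger-\sigma)/(\rho+\theta\sigma)$. This is the third term of (13). ∎
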